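# How Many Models Must Screening Retain? Sharp Thresholds for Local Model Averaging in Functional-Coefficient Regressions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Local model averaging lets the weights on candidate models depend on a state variable. When the candidates are screened first, one retained subset has to serve all states. Sun, Hong & Cai prove asymptotic optimality after screening by assuming that this subset supports a nearly optimal weight vector. This paper finds how large the subset must be. Consider least squares candidates, a state of dimension $p$, and an oracle risk of at least $r$. Suppose that the signal has a bounded second moment and that the second moments of the candidates' errors have bounded second derivatives in the state. Then $O(\eta^{-1-p/2}r^{-(p+1)/2})$ models keep the risk within a factor $1+\eta$ of the oracle at every state. An example with affine coefficients shows that this order is exact in both $\eta$ and $r$. For orthonormal regressors and a coefficient vector with two bounded derivatives, the sharp exponent of $1/r$ for optimality on average over states is $1/2+p/3$. For bounded, geometrically mixing data with smooth local moments, and an oracle risk that dominates the estimation error, a greedy forward-validation screen attains both thresholds in $r$. No screening rule can lower them.

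KEY WORDS: Asymptotic optimality; Functional-coefficient models; Lower bounds; Model averaging; Model screening

JEL Classification: C14, C52.

## 1 Introduction

The usefulness of a predictor often changes with economic conditions. Functional-coefficient regressions describe such changes through an observed state variable (Cai et al., 2000). If the coefficients move with the state, the best combination of competing regressions may move too. This has led from constant averaging weights (Hansen, 2007) to weights that depend on time (Sun et al., 2021) or on the state (Sun, Hong & Cai, 2023, henceforth SHC).

A long list of candidates is usually shortened before averaging (Yuan & Yang, 2005; Ando & Li, 2014; Zhang et al., 2016). SHC do so in their ultra-high dimensional extension, where one subset is selected and local weights are then estimated on it. Their Theorem 5 establishes asymptotic optimality under their Condition (C.12). That condition requires the subset to support a nearly optimal weight vector at each fixed state. They do not determine how many models this takes, or show that a particular screen satisfies it. Variable screening for varying-coefficient models (Fan et al., 2014; Liu et al., 2014) has a different aim, which is to retain the relevant regressors.

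The closest quantitative results come from approximation theory. For one quadratic loss, order $1/\rho$ candidates give excess risk $\rho$. This follows from Maurey's sampling argument (Pisier, 1981) or from greedy approximation (Jones, 1992; Barron, 1993; Lee et al., 1996), and it is sharp for general candidates (Clarkson, 2010). Giesen, Jaggi & Laue (2012) maintain sparse solutions along a parameter path. Giesen, Müller, Laue & Swiercy (2012) show that order $\rho^{-1/2}$ solutions approximate a concavely parameterized path, in line with Dudley's (1974) approximation of convex bodies. More recently, Cui & Yang (2026) study oracle gains and candidate construction for non-nested least squares averaging, and Mambelli et al. (2026) study when an added candidate improves a convex ensemble. To our knowledge, the number of distinct least squares models needed across a continuum of states has not been determined.

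For oracle risk $r$ and relative tolerance $\eta$, multiplying the classical bounds suggests $(\eta r)^{-1-p/2}$ models. Three issues arise. First, least squares candidates are projections of the target, and this lowers the count by a factor $\sqrt r$. Second, a lower bound must rule out serving one state with an average of models suited to other states. Third, the answer depends on the design. With orthonormal regressors, the relative importance of a regressor changes quickly only near the zeros of its coefficient.

Under the smoothness conditions of Section 3, the worst-case number $N$ of retained models obeys the following thresholds.

| Where optimality is required | Necessary and sufficient | For $p=1$ |
|---|---|---|
| One given state | $Nr^{1/2}\to\infty$ | $N\gg r^{-1/2}$ |
| On average over states, orthonormal regressors | $Nr^{1/2+p/3}\to\infty$ | $N\gg r^{-5/6}$ |
| All states, general regressors | $Nr^{(p+1)/2}\to\infty$ | $N\gg r^{-1}$ |

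A scalar state can thus square the number of models that must be kept. Both lower bounds across states use affine coefficient functions, so further smoothness does not help. Under additional sampling conditions, we also give a feasible screen that attains the last two thresholds, so that Condition (C.12) need not be assumed.

Section 2 describes the model and the screen, and Section 3 states the results. Section 4 presents the two examples behind the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Its Implementation

### 2.1 Model Setup

Let $\{U_t,X_t,Y_{t+h}\}$ be strictly stationary, with $U_t\in\mathbb R^p$ and $X_t\in\mathbb R^q$, and suppose that

$$Y_{t+h}=\mu_t+\epsilon_{t+h},\qquad \mu_t=X_t'\alpha(U_t),\qquad \mathbb E(\epsilon_{t+h}\mid X_t,U_t)=0 .$$

The horizon $h$ and the dimension $p$ are fixed. The law of the data may depend on the sample size $T$. The states of interest form $\mathcal U=[0,1]^p$, and regularity conditions are imposed on $\mathcal V=[-1,2]^p$.

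There are $M$ candidate models. Model $m$ uses a subvector $X_t^{(m)}$ of dimension at most $\bar q$. Let $\alpha^{(m)}(u)$ be its population least squares coefficient given $U_t=u$, and put

$$e_{tm}=\mu_t-X_t^{(m)\prime}\alpha^{(m)}(U_t),\qquad G_{mm'}(u)=\mathbb E(e_{tm}e_{tm'}\mid U_t=u).$$

Let $\mathcal H$ be the unit simplex in $\mathbb R^M$, with vertices $\iota_m$. Let $\mathcal H(S)$ be the face supported on a nonempty set $S$ of models. Define the local risk, the risk after screening, and the oracle risk by

$$R(u,w)=w'G(u)w,\qquad R_S(u)=\min_{w\in\mathcal H(S)}R(u,w),\qquad R^*(u)=\min_{w\in\mathcal H}R(u,w).$$

With bandwidth $l$, the quantity $\xi_T(u)$ of SHC corresponds to $Tl^pR^*(u)$. The population form of their Condition (C.12) is $R_S(u)/R^*(u)\to1$.

### 2.2 Estimation Procedure

We use the estimators of SHC. Put $k_t(u)=k\{(U_t-u)/l\}$ for a kernel $k$. Let $\hat\alpha^{(m)}(u)$ be the least squares estimator with observation weights $k_t(u)$. Let $\hat\alpha^{(m)}_{[-t]}(u)$ be the same estimator without observations $t-h+1,\dots,t$. Write

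$$\hat\mu_t(w)=\sum_m w_mX_t^{(m)\prime}\hat\alpha^{(m)}(U_t),\qquad \tilde\mu_t(u,w)=\sum_m w_mX_t^{(m)\prime}\hat\alpha^{(m)}_{[-t]}(u).$$

The local loss and the forward-validation criterion are

$$L_T(u,w)=\sum_{t=1}^Tk_t(u)\{\hat\mu_t(w)-\mu_t\}^2,\qquad \mathrm{FV}_T(u,w)=\sum_{t=1}^Tk_t(u)\{Y_{t+h}-\tilde\mu_t(u,w)\}^2 .$$

### 2.3 Model Screening and Selection of Local Weights

The screen runs the relaxed greedy algorithm of Jones (1992) and Barron (1993) on a grid of states. For an integer $K$, let $\Gamma_K=\{(a-1/2)/K:a=1,\dots,K\}$.

**Algorithm 1: Greedy forward-validation screening.** Choose integers $K$ and $n$.

*Step 1.* For each $v\in\Gamma_K^p$, start from $w_0(v)=0$. For $i=1,\dots,n$, set

$$w_i(v)=\frac{i-1}{i+1}\,w_{i-1}(v)+\frac2{i+1}\,\iota_m ,$$

where $m$ is chosen to minimize $\mathrm{FV}_T(v,w_i(v))$. Let $\hat S$ contain all models chosen at any grid point.

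*Step 2.* For each $u\in\mathcal U$, let $\hat w_u$ minimize $\mathrm{FV}_T(u,w)$ over $\mathcal H(\hat S)$.

The algorithm retains at most $nK^p$ models and never forms an $M\times M$ matrix.

## 3 Asymptotic Properties

Let $A$ be a fixed positive constant. The symbols $c$ and $C$ denote positive constants that depend only on $A$, $p$, $h$ and the kernel. In particular, they do not depend on $M$ or $q$.

**Condition (D.1).** *On $\mathcal V$, $\mathbb E(\mu_t^2\mid U_t=u)\le A$, and every $G_{mm'}$ is twice continuously differentiable with $\|\nabla^2G_{mm'}\|\le A$.*

**Condition (D.2).** *On $\mathcal V$, $\mathbb E(X_tX_t'\mid U_t=u)=I_q$. The vector $\alpha(u)$ is twice continuously differentiable. It and its partial derivatives of orders one and two have Euclidean norm at most $A$.*

**Condition (D.3).** *The strong mixing coefficient at lag $j$ is at most $e^{-j/A}$. The density of $U_t$ lies in $[1/A,A]$ on $\mathcal V$, and the density of $(U_s,U_t)$, $s\ne t$, is at most $A$. Also, $|X_{tj}|\le A$ and $|Y_{t+h}|\le A\bar q^{1/2}$. For every $m$, the entries of $\Psi_m(u)=\mathbb E(X_t^{(m)}X_t^{(m)\prime}\mid U_t=u)$ and of $\mathbb E(X_t^{(m)}Y_{t+h}\mid U_t=u)$ are $A$-Lipschitz on $\mathcal V$, and $\lambda_{\min}\{\Psi_m(u)\}\ge1/A$ there.*

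**Condition (D.4).** *The kernel is a Lipschitz probability density supported in $[-1,1]^p$. With*

$$\zeta_T=\{\log(MT)/(Tl^p)\}^{1/2},\qquad \Delta_T=\bar q^3l^2+\bar q^2\zeta_T,$$

*we have $\zeta_T\log^2T\to0$ and $\Delta_T\to0$.*

**Remark 1.** Condition (D.1) allows the design to vary with the state and places no restriction on the eigenvalues of $G(u)$. If the regressors are independent of the state, it holds whenever $u\mapsto X_t'\alpha(u)$ is bounded in $L^2$ together with two continuous derivatives. Condition (D.2) is used only for the orthonormal case. Conditions (D.3) and (D.4) serve to pass from risks to sample losses. They ask for more than SHC in boundedness, mixing and smoothness, but involve $M$ only through $\log M$.

**Theorem 1** (Sufficient Number of Models)**.** *Suppose that Condition (D.1) holds. For all $r,\eta\in(0,1]$, there is a set $S$ with*

$$|S|\le C\,\eta^{-1-p/2}\,r^{-(p+1)/2}$$

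*such that $R_S(u)\le R^*(u)+\eta\max\{R^*(u),r\}$ for every $u\in\mathcal U$.*

The next theorem shows that this number cannot be reduced, even if the screen has to succeed on only a fixed fraction of the states. Define

$$\mathcal G_\eta(S)=\{u\in\mathcal U:R_S(u)\le(1+\eta)R^*(u)\}.$$

**Theorem 2** (Lower Bounds)**.** *There are constants $A,c,C$, depending only on $p$, such that the following hold for all $r\in(0,1]$ and $\eta\in(0,c]$.*

*(i) Example 1 satisfies Conditions (D.1) and (D.3), has $cr\le R^*(u)\le Cr$ on $\mathcal U$, and for every $S$,*

$$\operatorname{vol}\mathcal G_\eta(S)\le C\,|S|\,\eta^{1+p/2}\,r^{(p+1)/2}.$$

*(ii) Example 2 satisfies Conditions (D.1)–(D.3), has $cr\le R^*(u)\le Cr$ on $\mathcal U$, and for every $S$,*

$$\operatorname{vol}\mathcal G_\eta(S)\le C\,|S|\,(\eta r)^{1/2+p/3}.$$

**Remark 2.** The proofs of Theorems 1 and 2(i) also cover $p=0$, meaning one given state. The exact order is then $\eta^{-1}r^{-1/2}$, compared with Maurey's $(\eta r)^{-1}$ for general candidates. If instead $r$ is of order one, the two theorems show that the worst-case excess risk with $N$ retained models has exact order $N^{-2/(p+2)}$.

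**Remark 3.** Theorem 2 concerns every set $S$, so it applies even to a rule that knows the data generating process. It also applies to screening separately at each state, with $S$ the set of all models that are ever used.

We now turn to the sample loss. Let

$$\mathcal R_T(u)=\frac{L_T(u,\hat w_u)}{\inf_{w\in\mathcal H}L_T(u,w)},$$

where the denominator ranges over all $M$ candidates. Let $N_T$ be the number of models that may be retained.

**Theorem 3** (Asymptotic Optimality)**.** *Suppose that Conditions (D.1), (D.3) and (D.4) hold, that $\inf_{\mathcal U}R^*\ge r_T$, and that $\Delta_T=o(r_T)$.*

*(i) Run Algorithm 1 with $n=K=\lfloor N_T^{1/(p+1)}\rfloor$. If $N_Tr_T^{(p+1)/2}\to\infty$, then*

$$\sup_{u\in\mathcal U}\mathcal R_T(u)\xrightarrow{p}1 .$$

*(ii) Suppose also that Condition (D.2) holds. Run Algorithm 1 with $n=\lfloor N_T^{3/(2p+3)}\rfloor$ and $K=\lfloor N_T^{2/(2p+3)}\rfloor$. If $N_Tr_T^{1/2+p/3}\to\infty$, then*

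$$\int_{\mathcal U}\mathcal R_T(u)\,du\xrightarrow{p}1 .$$

In both cases $|\hat S|\le N_T$, and the choice of $n$ and $K$ does not involve $r_T$.

**Theorem 4** (Sharpness of the Thresholds)**.** *Let $r_T\in(0,1]$, and suppose that $N_Tr_T^{(p+1)/2}$ is bounded. There is a fixed $\eta>0$ with the following property. Generate the data from Example 1 with parameters $(r_T,\eta)$, and suppose that Condition (D.4) holds and $\Delta_T=o(r_T)$. Then, with probability tending to one, every $S$ with $|S|\le N_T$ satisfies*

$$\inf_{w\in\mathcal H(S)}L_T(u,w)>(1+\eta/2)\inf_{w\in\mathcal H}L_T(u,w)$$

*on a subset of $\mathcal U$ of volume at least $0.9$. Consequently, no screening rule that retains at most $N_T$ models is asymptotically optimal at every fixed state. The same conclusions hold for Example 2 when $N_Tr_T^{1/2+p/3}$ is bounded.*

**Remark 4.** Let $p=1$ and $\xi_T=Tlr_T$, as in SHC. In the worst case, optimality after screening requires $N_T\xi_T/(Tl)\to\infty$. Their Condition (C.6), even when applied only to the retained models, requires $(N_TTl)^{1/2}=o(\xi_T)$. Both can hold only if $\xi_T\gg(Tl)^{2/3}$. For bounded $\bar q$ and $l=O(T^{-1/5})$, Theorem 3(i) applies under Conditions (D.1), (D.3) and (D.4) as soon as $\xi_T\gg\{Tl\log(MT)\}^{1/2}$ and $N_T\gg Tl/\xi_T$.

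## 4 Two Examples

In both examples the observations are i.i.d., $U_t$ is uniform on $\mathcal V$, and $\epsilon_{t+h}$ is a random sign. The state, the error and the regressor vector are independent. We omit the time index and put $\rho=\eta r$.

**Example 1 (correlated regressors).** Let

$$\gamma=\sqrt r,\qquad \sigma=\frac{\gamma}{1+\gamma^2},\qquad K=\lceil\rho^{-1/2}\rceil,\qquad J=\lceil\sqrt r/\rho\rceil .$$

The candidates are indexed by $m=(v,j)\in\Gamma_K^p\times\{1,\dots,J\}$. We call $v$ the location of $m$.

Take mutually independent variables as follows: random signs $F_0$, $F_{i0}$, $F_{i1}$, $F_{i2}$ and $Z_m$; standard exponentials $\Omega_i$; and uniform phases $\Phi_i$ on $[0,2\pi]$. Here $i=1,\dots,p$. For a scalar $y$, define

$$H_i(y)=\sqrt2\cos\Big(\frac{\Omega_iy}{6\sigma}+\Phi_i\Big),\qquad \tilde H_i(y)=-\sqrt2\sin\Big(\frac{\Omega_iy}{6\sigma}+\Phi_i\Big),\qquad W_i(y)=\frac{F_{i1}-yF_{i0}}{\sqrt{1+y^2}} .$$

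The regression function at state $u$ is

$$\mu=F_0+\sum_{i=1}^p(F_{i0}+u_iF_{i1}+F_{i2}).$$

Candidate $m=(v,j)$ has the $3p+1$ regressors

$$F_0-\sqrt\gamma\,Z_m,\qquad F_{i0}+v_iF_{i1},\qquad W_i(v_i)-\tilde H_i(v_i),\qquad F_{i2}-\gamma H_i(v_i)\qquad(i\le p).$$

The vector $X$ lists the variables $F$ and all of these regressors.

Each candidate is thus a group of proxies for the true regressors, and it is most accurate near its location. The noise $Z_m$ can be removed only by averaging many candidates. The pair $(H_i,\tilde H_i)$ ensures that errors of candidates on opposite sides of $u$ do not cancel. Since $\bar q$ is fixed, the requirement $\Delta_T=o(r_T)$ reduces here to $l^2+\zeta_T=o(r_T)$.

**Example 2 (orthonormal regressors).** Let $K=\lceil\rho^{-1/3}\rceil$ and $J=\lceil\rho^{-1/2}\rceil$. The regressors are independent random signs $X_0$, $X_j$ for $j=1,\dots,J$, and $X_{i,y}$ for $i\le p$ and $y\in\Gamma_K$. The regression function is

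$$\mu=\sqrt r\,X_0+J^{-1/2}\sum_{j=1}^JX_j+K^{-1/2}\sum_{i=1}^p\sum_{y\in\Gamma_K}(u_i-y)X_{i,y}.$$

Candidate $(v,j)\in\Gamma_K^p\times\{1,\dots,J\}$ contains every regressor except $X_0$, $X_j$ and $X_{1,v_1},\dots,X_{p,v_p}$. Its last $p$ omitted coefficients vanish at its location $v$. Here $\bar q$ has order $\rho^{-1/2}$, so $\Delta_T=o(r_T)$ holds when $r_T$ decreases slowly enough.

## 5 Conclusion

Under second-order smoothness, the worst-case size of a screened set that preserves local optimality is governed by the oracle risk $r$ and the state dimension $p$. The exponent of $1/r$ is $(p+1)/2$ for general regressors. It is $1/2+p/3$ for orthonormal regressors, on average over states. Under the stated sampling conditions, a greedy forward-validation screen attains both.

Three questions remain open. For correlated regressors with a bounded condition number, our results only place the exponent between these two values. We have not determined the exact dependence on $\eta$ in the orthonormal case. Finally, we do not claim that the estimation requirement $\Delta_T=o(r_T)$ is sharp.

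## Appendix

We first prove four lemmas. Write $\mathcal U'=[-1/2,3/2]^p$, and fix a minimizer $w^*(u)$ of $R(u,\cdot)$ over $\mathcal H$ for each $u$.

**Lemma 1.** *Suppose that Condition (D.1) holds.*

*(a) For $u\in\mathcal V$ and $w\in\mathcal H$, we have $R(u,w)\le A$ and $\sum_mw_mG_{mm}(u)\le\{AR(u,w)\}^{1/2}$.*

*(b) If $\|d\|_1\le2$ and $\phi(u)=d'G(u)d$, then $\|\nabla\phi\|\le5(A\phi)^{1/2}$ on $\mathcal U'$. Hence $\phi^{1/2}$ is $C$-Lipschitz on $\mathcal U'$.*

*Proof.* The normal equations give $G_{mm}(u)=\mathbb E(\mu_te_{tm}\mid U_t=u)\le A$. Convexity then gives $R\le A$. Averaging the identity over $m$ and applying the Cauchy–Schwarz inequality completes (a).

Part (b) is Glaeser's (1963) inequality. We have $0\le\phi\le4A$ and $\|\nabla^2\phi\|\le4A$ on $\mathcal V$. If $\phi(u)=0$, the gradient vanishes. Otherwise, move a distance $x=\{\phi(u)/(16A)\}^{1/2}\le1/2$ against the gradient. This gives $0\le\phi(u)-x\|\nabla\phi(u)\|+2Ax^2$, and the bound follows. □

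**Lemma 2.** *Suppose that Condition (D.2) holds. For every $\tau>0$, there is a function $B_\tau\ge0$ with $\int_{\mathcal U}B_\tau^2\le C\tau$ such that, for all $u,v\in\mathcal U$ and $w\in\mathcal H$,*

$$|R(v,w)^{1/2}-R(u,w)^{1/2}|\le C\|u-v\|\big\{\tau^{-1}R(u,w)^{1/2}+B_\tau(u)+\|u-v\|\big\}.$$

*Proof.* Let $\omega_j\in[0,1]$ be the total weight of the models that omit regressor $j$. Then $R(u,w)=\sum_j\omega_j^2\alpha_j(u)^2$. By the triangle inequality and Taylor's formula, the left side is at most

$$\|u-v\|\Big\{\sum_{i,j}\omega_j^2\,(\partial_i\alpha_j(u))^2\Big\}^{1/2}+C\|u-v\|^2 .$$

With $0/0=0$, define

$$b_{ij}=\frac{\tau^2(\partial_i\alpha_j)^4}{\alpha_j^2+\tau^2(\partial_i\alpha_j)^2},\qquad B_\tau^2=\sum_{i,j}b_{ij}.$$

Since $(\partial_i\alpha_j)^2\le\alpha_j^2/\tau^2+b_{ij}$, the stated inequality follows.

To bound the integral, let $\chi(x,y)=y^2\arctan(x/y)$, with $\chi(x,0)=0$. This function is continuously differentiable, and

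$$\partial_x\chi=\frac{y^3}{x^2+y^2},\qquad|\partial_y\chi|\le4|y|,\qquad|\chi|\le\frac\pi2y^2 .$$

Therefore

$$\partial_i\{\chi(\alpha_j,\tau\partial_i\alpha_j)\}\ge\tau b_{ij}-4\tau^2|\partial_i\alpha_j\,\partial_i^2\alpha_j| .$$

Integrate over $u_i\in[0,1]$, sum over $j$, and use the Cauchy–Schwarz inequality. This gives $\int_0^1\sum_jb_{ij}\,du_i\le(\pi+4)A^2\tau$. Integrating over the other coordinates and summing over $i$ completes the proof. □

**Lemma 3.** *Suppose that Conditions (D.1), (D.3) and (D.4) hold, and let $\kappa(u)=\sum_tk_t(u)$. There is a random function $c_T(u)$ such that the following holds with probability tending to one. For all $u\in\mathcal U$ and $w\in\mathcal H$, the quantity $\hat R(u,w)=\mathrm{FV}_T(u,w)/\kappa(u)-c_T(u)$ is nonnegative, and*

$$|\hat R(u,w)^{1/2}-R(u,w)^{1/2}|+|\{L_T(u,w)/\kappa(u)\}^{1/2}-R(u,w)^{1/2}|\le C\Delta_T^{1/2}.$$

*Proof.* We use Theorem 2 of Merlevède et al. (2009). If $D_t$ is centered, stationary, bounded by $b$, and strongly mixing with coefficients at most $e^{-j/A}$, then

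$$\Pr\Big(\Big|\sum_{t\le T}D_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{T\nu^2+b^2+xb\log^2T}\Big),\qquad \nu^2=\sum_{j\in\mathbb Z}|\mathrm{cov}(D_0,D_j)| .$$

Let $V_t$ be a function of the $t$th observation that is bounded by $b$ when $U_t\in\mathcal V$. For $u\in\mathcal U'$, the centered version of $k_t(u)V_t$ has

$$\nu^2\le Cb^2\Big\{l^p+\sum_{j\ge1}\min(l^{2p},e^{-j/A})\Big\}\le Cb^2l^p .$$

Condition (D.4) implies $\bar q\le T$ and $l\ge1/T$ for large $T$. Apply the inequality with $x=CbTl^p\zeta_T$ on a grid of mesh $T^{-2}$ in $\mathcal U'$. Take a union bound over the at most $C(MT)^2$ functions

$$1,\qquad X_{ti}X_{tj},\qquad X_{ti}Y_{t+h},\qquad X_{ti}\epsilon_{t+h},\qquad e_{tm}e_{tm'},$$

where $i$ and $j$ range over the regressors of a common candidate. The Lipschitz kernel extends the bounds from the grid to $\mathcal U'$.

Write $\mathbb E_u[V]=\sum_tk_t(u)V_t/\kappa(u)$. With probability tending to one, uniformly over $u\in\mathcal U'$ and these functions, $\kappa(u)\asymp Tl^p$ and

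$$\mathbb E_u[V]=\int\mathbb E(V_t\mid U_t=x)\,\pi_u(dx)+O(b\zeta_T).\tag{A.1}$$

Here $\pi_u$ is proportional to $k\{(x-u)/l\}$ times the law of $U_t$. It is a probability measure supported within $Cl$ of $u$. We work on this event.

Since $\alpha^{(m)\prime}\Psi_m\alpha^{(m)}\le A$, we have $\|\alpha^{(m)}\|\le A$. Thus $e_{tm}$ and $\epsilon_{t+h}$ are $O(\bar q^{1/2})$ when $U_t\in\mathcal V$. By (A.1), the local Gram matrix and cross-moment vector of each candidate are within $C\bar q(l+\zeta_T)=o(1)$ of their population values in norm. Deleting $h$ observations changes them by at most $C\bar q/(Tl^p)$. Hence, for $u,x\in\mathcal U'$,

$$\|\hat\alpha^{(m)}(u)-\alpha^{(m)}(u)\|\le C\bar q(l+\zeta_T),\qquad\|\hat\alpha^{(m)}_{[-t]}(u)-\hat\alpha^{(m)}(u)\|\le C\bar q\zeta_T^2,$$

and $\|\alpha^{(m)}(u)-\alpha^{(m)}(x)\|\le C\bar q\|u-x\|$.

Now let $u\in\mathcal U$ and $k_t(u)>0$. Both $\mu_t-\hat\mu_t(w)$ and $\mu_t-\tilde\mu_t(u,w)$ are within $C\bar q^{3/2}(l+\zeta_T)\le C\Delta_T^{1/2}$ of $\sum_mw_me_{tm}$. By (A.1) and Lemma 1(b),

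$$\Big|\mathbb E_u\Big[\Big(\sum_mw_me_m\Big)^2\Big]^{1/2}-R(u,w)^{1/2}\Big|\le C\{l+(\bar q\zeta_T)^{1/2}\}\le C\Delta_T^{1/2}.$$

Minkowski's inequality gives the claim for $L_T$, and the same bound for $\mathbb E_u[(\mu-\tilde\mu)^2]^{1/2}$.

Finally,

$$\mathrm{FV}_T(u,w)/\kappa(u)=\mathbb E_u[\epsilon^2+2\epsilon\mu]-2\mathbb E_u[\epsilon\tilde\mu]+\mathbb E_u[(\mu-\tilde\mu)^2].$$

Replace $\hat\alpha^{(m)}_{[-t]}(u)$ by $\hat\alpha^{(m)}(u)$ in the middle term and use (A.1). This gives $|\mathbb E_u[\epsilon\tilde\mu]|\le C(\bar q\zeta_T+\bar q^2\zeta_T^2)\le C_0\Delta_T$ for a constant $C_0$. Take $c_T(u)=\mathbb E_u[\epsilon^2+2\epsilon\mu]-2C_0\Delta_T$. Then $\hat R$ exceeds $\mathbb E_u[(\mu-\tilde\mu)^2]$ by an amount in $[0,4C_0\Delta_T]$, which completes the proof. □

**Lemma 4.** *On the event of Lemma 3, for every $v\in\Gamma_K^p$,*

$$R(v,w_n(v))^{1/2}\le R^*(v)^{1/2}+C(n^{-1}+\Delta_T^{1/2}).$$

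*Proof.* Write $Q=\hat R(v,\cdot)$, $w^*=w^*(v)$, and $V=\sum_mw^*_mQ(\iota_m)-Q(w^*)\ge0$. The function $Q$ is a convex quadratic. The greedy choice of $m$ does at least as well as a random draw from $w^*$. Therefore $g_i=Q(w_i(v))-Q(w^*)$ satisfies $g_1\le V$ and

$$g_i\le\frac{i-1}{i+1}\,g_{i-1}+\frac{4V}{(i+1)^2}\qquad(i\ge2).$$

Induction gives $g_n\le4V/(n+1)$. By Lemmas 3 and 1(a),

$$V\le2\sum_mw_m^*G_{mm}(v)+C\Delta_T\le2\{AR^*(v)\}^{1/2}+C\Delta_T .$$

Hence $Q(w_n(v))\le\{R^*(v)^{1/2}+C/n+C\Delta_T^{1/2}\}^2$. A further application of Lemma 3 gives the result. □

**Proof of Theorem 1.** Let $0<\rho\le s\le2\max(A,1)$, and put $\mathcal U_s=\{u\in\mathcal U:R^*(u)\le s\}$. We show that some $S$ satisfies

$$|S|\le C\sqrt s\,\rho^{-1-p/2},\qquad R_S(u)\le R^*(u)+C\rho\quad(u\in\mathcal U_s).\tag{A.2}$$

This suffices. Apply (A.2) with $s=2^jr$ and $\rho=c\eta s$ for $j=0,1,\dots$, stopping at the first $s\ge A$, and take the union of the resulting sets. Their sizes are bounded by a geometric series with sum $C\eta^{-1-p/2}r^{-(p+1)/2}$. Each state lies in some $\mathcal U_s$ with $s\le2\max\{R^*(u),r\}$.

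*Step 1: covering the states.* We adapt Dudley's (1974) device of covering points and gradients together. Let $g(u)$ be the gradient of $R(\cdot,w^*(u))$ at $u$. It is bounded by Lemma 1. For $u,v\in\mathcal U$, Taylor's formula gives

$$R(u,w^*(v))\le R^*(v)+g(v)'(u-v)+\tfrac A2\|u-v\|^2,$$

$$R^*(v)\le R(v,w^*(u))\le R^*(u)+g(u)'(v-u)+\tfrac A2\|u-v\|^2 .$$

Combining the two,

$$0\le R(u,w^*(v))-R^*(u)\le\{g(v)-g(u)\}'(u-v)+A\|u-v\|^2.\tag{A.3}$$

Set $z(u)=(A+1)u-g(u)$. By (A.3), $\{z(u)-z(v)\}'(u-v)\ge\|u-v\|^2$. It follows that

$$\|u-v\|\le\|z(u)-z(v)\|,\qquad\|g(u)-g(v)\|\le(A+2)\|z(u)-z(v)\| .$$

The set $z(\mathcal U_s)$ lies in a ball of radius $C$ in $\mathbb R^p$. It therefore has a $\sqrt\rho$-net consisting of at most $C\rho^{-p/2}$ of its own points. So there are at most $C\rho^{-p/2}$ states $v\in\mathcal U_s$ such that every $u\in\mathcal U_s$ satisfies, for one of them,

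$$\|u-v\|\le\sqrt\rho,\qquad R(u,w^*(v))\le R^*(u)+C\rho.\tag{A.4}$$

*Step 2: one sparse weight for each neighborhood.* Fix such a $v$ and write $w=w^*(v)$. Following Maurey, let $\bar w$ be the empirical distribution of $n=\lceil\sqrt s/\rho\rceil$ independent draws from $w$, and put $d=\bar w-w$. Then

$$R(u,\bar w)-R(u,w)=2d'G(u)w+d'G(u)d .$$

Let $b_m$ be the gradient at $v$ of $u\mapsto\iota_m'G(u)w$. Apply Lemma 1(b) to $w+\iota_m$ and $w-\iota_m$. By polarization, $\|b_m\|^2\le C\{R^*(v)+G_{mm}(v)\}$. Lemma 1(a) now gives

$$\mathbb E\Big\{d'G(v)d+\Big\|\sum_md_mb_m\Big\|^2\Big\}\le\frac1n\sum_mw_m\{G_{mm}(v)+\|b_m\|^2\}\le\frac{C\sqrt s}n\le C\rho .$$

Fix a realization for which the expression in the first braces is at most $C\rho$.

Let $u\in\mathcal U$ with $\|u-v\|\le\sqrt\rho$. Lemma 1(b) gives $d'G(u)d\le C\rho$. Since $w$ is optimal at $v$, we have $\iota_m'G(v)w=R^*(v)$ on its support. The vector $d$ is supported there and sums to zero, so $d'G(v)w=0$. Taylor's formula then yields

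$$|d'G(u)w|\le\sqrt\rho\,\Big\|\sum_md_mb_m\Big\|+A\rho\le C\rho .$$

Thus $R(u,\bar w)\le R(u,w)+C\rho$. By (A.4), the union of the supports of these vectors $\bar w$ satisfies (A.2). □

**Proof of Theorem 2.** Put $C_1=3(p+1)$ and assume $\eta\le1/(72C_1)$. Let $v(m)$ be the location of candidate $m$. Suppose that, for every $u\in\mathcal G_\eta(S)$, at least $n_0$ members of $S$ satisfy $\|u-v(m)\|_\infty\le D$. Integrating this count over $u$ gives

$$n_0\operatorname{vol}\mathcal G_\eta(S)\le|S|(2D)^p.\tag{A.5}$$

We find $n_0$ and $D$ for each example.

*Part (i).* For scalars $y,y'$ and $x=(y-y')/(6\sigma)$, averaging over $\Phi_i$ and then $\Omega_i$ gives

$$\mathbb E\,H_i(y)H_i(y')=\frac1{1+x^2},\qquad\mathbb E\,H_i(y)\tilde H_i(y')=\frac x{1+x^2}.\tag{A.6}$$

In particular, $H_i(y)$ and $\tilde H_i(y)$ are orthonormal. The regressors of each candidate are therefore mutually orthogonal, and their variances are at least one.

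For orthonormal variables $F$ and $Z$, the residual of $F$ after projection on $F-aZ$ is $(a^2F+aZ)/(1+a^2)$. Also, $F_{i0}+u_iF_{i1}$ equals a multiple of $F_{i0}+v_iF_{i1}$ plus $(u_i-v_i)W_i(v_i)/\sqrt{1+v_i^2}$. The error of candidate $m=(v,j)$ at state $u$ is consequently

$$e_m=\frac{\gamma F_0+\sqrt\gamma Z_m}{1+\gamma}+\sum_{i=1}^p\left[\frac{(u_i-v_i)\{W_i(v_i)+\tilde H_i(v_i)\}}{2\sqrt{1+v_i^2}}+\frac{\gamma^2F_{i2}+\gamma H_i(v_i)}{1+\gamma^2}\right].\tag{A.7}$$

This is affine in $u$ with bounded coefficients. All regressors and the response are bounded, so Conditions (D.1) and (D.3) hold with $A$ depending only on $p$.

Define

$$R_0=\frac{\gamma^2}{(1+\gamma)^2}+\frac{p\gamma^2}{1+\gamma^2}\in[r/4,(p+1)r].$$

Give equal weights to the $J$ candidates at the location nearest to $u$. By (A.7),

$$R^*(u)\le R_0+\frac p{8K^2}+\frac\gamma J\le R_0+(p+1)\rho\le2(p+1)r.\tag{A.8}$$

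For a lower bound, let $x_{mi}=\{u_i-v_i(m)\}/(6\sigma)$. Since $2\sqrt{1+v_i^2}<3$, (A.6) and (A.7) give

$$\mathbb E\{e_mH_i(u_i)\}\ge\frac{2\sigma x_{mi}^2+\sigma}{1+x_{mi}^2}=\sigma\Big(1+\frac{x_{mi}^2}{1+x_{mi}^2}\Big).$$

Apply Bessel's inequality to $\sum_mw_me_m$ with the orthonormal system $F_0$, $\{Z_m\}$, $\{F_{i2}\}$, $\{H_i(u_i)\}$. Using $\sigma^2\ge r/4$, we obtain

$$\begin{aligned}R(u,w)&\ge R_0+2\sigma^2\sum_mw_m\sum_i\frac{x_{mi}^2}{1+x_{mi}^2}+\frac{\gamma\|w\|^2}{(1+\gamma)^2}\\&\ge R_0+\frac1{36}\sum_mw_m\min\{\|u-v(m)\|_\infty^2,r\}+\frac{\sqrt r}4\|w\|^2.\end{aligned}\tag{A.9}$$

In particular, $R^*(u)\ge r/4$.

Let $u\in\mathcal G_\eta(S)$, and let $w\in\mathcal H(S)$ attain $R_S(u)$. By (A.8), $R(u,w)-R_0\le C_1\rho$. Put $D^2=72C_1\rho$, which is at most $r$. By (A.9) and Markov's inequality, the candidates located within $D$ of $u$ carry weight at least $1/2$. By the Cauchy–Schwarz inequality and (A.9), their number is at least

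$$\frac1{4\|w\|^2}\ge\frac{\sqrt r}{16C_1\rho}=:n_0 .$$

Now (A.5) gives $\operatorname{vol}\mathcal G_\eta(S)\le C|S|\rho^{1+p/2}r^{-1/2}$, which is the claim.

*Part (ii).* The coefficients are affine, with $\|\alpha(u)\|^2\le4p+2$ on $\mathcal V$ and $\|\partial_i\alpha\|=1$. Since $K,J\ge2$, we have $q\le3\bar q$, so $|Y|\le C\bar q^{1/2}$. Conditions (D.1)–(D.3) follow.

Let $\omega_j$ and $\omega_{i,y}$ be the total weights of the models that omit $X_j$ and $X_{i,y}$, respectively. Then

$$R(u,w)=r+\frac1J\sum_j\omega_j^2+\frac1K\sum_i\sum_{y\in\Gamma_K}\omega_{i,y}^2(u_i-y)^2 .$$

Equal weights on the candidates at the nearest location give

$$r\le R^*(u)\le r+J^{-2}+\frac p{4K^3}\le r+(p+1)\rho .$$

If $u\in\mathcal G_\eta(S)$ and $w\in\mathcal H(S)$ attains $R_S(u)$, it follows that $R(u,w)-r\le C_1\rho$.

Put $D_0=128p^2C_1$ and $D=D_0/K$. For each $i$,

$$\sum_{y:|u_i-y|>D}(u_i-y)^{-2}\le2K^2\sum_{a\ge0}(D_0+a)^{-2}\le\frac{4K^2}{D_0}.$$

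Since $K^3\rho\le8$, the Cauchy–Schwarz inequality yields

$$\Big(\sum_{y:|u_i-y|>D}\omega_{i,y}\Big)^2\le\frac{4K^2}{D_0}\,KC_1\rho\le\frac1{4p^2}.$$

Summing the square roots over $i$ shows that the candidates located within $D$ of $u$ carry weight at least $1/2$.

If $S$ contains $n'$ such candidates, they involve at most $n'$ values of $j$. Hence $\sum_j\omega_j^2\ge1/(4n')$, and

$$n'\ge\frac1{4C_1J\rho}\ge\frac1{8C_1\sqrt\rho}=:n_0 .$$

Now (A.5) gives $\operatorname{vol}\mathcal G_\eta(S)\le C|S|\rho^{1/2+p/3}$. □

**Proof of Theorem 3.** Work on the event of Lemma 3. For $u\in\mathcal U$, let $v$ be a nearest point of $\Gamma_K^p$, so that $\|u-v\|\le C/K$. Since $w_n(v)\in\mathcal H(\hat S)$, the definition of $\hat w_u$ and Lemma 3 give

$$\{L_T(u,\hat w_u)/\kappa(u)\}^{1/2}\le R(u,w_n(v))^{1/2}+C\Delta_T^{1/2}.$$

Lemma 3 also gives $\{\inf_wL_T(u,w)/\kappa(u)\}^{1/2}\ge R^*(u)^{1/2}-C\Delta_T^{1/2}$. As $\Delta_T=o(r_T)$, we have, uniformly in $u$,

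$$1\le\mathcal R_T(u)\le\{1+o(1)\}\,\frac{R(u,w_n(v))}{R^*(u)}.\tag{A.10}$$

*Part (i).* By Lemma 1(b), each $R(\cdot,w)^{1/2}$ is $C$-Lipschitz, and hence so is $(R^*)^{1/2}$. Lemma 4 gives

$$R(u,w_n(v))^{1/2}\le R^*(u)^{1/2}+C(K^{-1}+n^{-1}+\Delta_T^{1/2}).$$

The hypothesis implies $n\sqrt{r_T}=K\sqrt{r_T}\to\infty$. The result follows from (A.10).

*Part (ii).* Take $\tau=r_T^{1/3}$ and $\theta=1/(K\tau)$. The hypothesis implies $\theta\to0$ and $n\sqrt{r_T}\to\infty$. Apply Lemma 2 once with $w^*(u)$ and once with $w_n(v)$. Together with Lemma 4, this gives

$$(1-C\theta)R(u,w_n(v))^{1/2}\le(1+C\theta)R^*(u)^{1/2}+C\Big\{\frac{B_\tau(u)}K+\frac1{K^2}+\frac1n+\Delta_T^{1/2}\Big\}.$$

Divide by $R^*(u)^{1/2}\ge\sqrt{r_T}$. We have

$$\frac1{K^2\sqrt{r_T}}=\theta^2r_T^{1/6}\to0,\qquad\int_{\mathcal U}\frac{B_\tau^2}{K^2r_T}\le\frac{C\tau}{K^2r_T}=C\theta^2\to0 .$$

Squaring, integrating over $u$, and using (A.10) completes the proof. □

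**Proof of Theorem 4.** In either case, the boundedness hypothesis allows us to fix $\eta$ so small that the relevant bound in Theorem 2 is at most $0.1$ whenever $|S|\le N_T$. For each such $S$, we then have $R_S>(1+\eta)R^*$ on a set of volume at least $0.9$.

Since $R(u,w)\ge cr_T$ and $\Delta_T=o(r_T)$, Lemma 3 gives

$$L_T(u,w)/\kappa(u)=\{1+o(1)\}R(u,w)$$

uniformly in $u$ and $w$, with probability tending to one. This proves the first assertion, simultaneously for all $S$.

For a given screening rule, let $P_T(u)$ be the probability that its retained set satisfies the inequality of the theorem at $u$. Fubini's theorem gives $\liminf_T\int_{\mathcal U}P_T\ge0.9$. By the reverse Fatou lemma, $\limsup_TP_T(u)>0$ on a set of fixed states of positive volume. At each of these states, no choice of weights on the retained models makes the loss ratio converge to one in probability. □
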